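\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Hyperbolic Voltage Laws and the Passivity Index of Lossy Power Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Passivity index conditions that pair active power with frequency rest on a network storage function, which transfer conductances destroy. This paper asks whether the buses can restore it through the way they set their voltage magnitudes. We answer the question for quasi-static reciprocal networks and static local voltage laws. If every bus holds $V^2\cos2\theta$ constant, with $\theta$ within $45^\circ$ of a common axis, then the active powers form an exact gradient, whatever the conductances. This gives a tight distributed stability condition that does not involve the size of inertia or damping. With a suitable nonlinear angle droop and no actuator limits, convergence holds from the whole sector. Conversely, let the graph be connected with every line on a cycle. Then these hyperbolic laws and their droop variants are the only static local laws under which every network, constant current sources allowed, is stabilized by a large enough index. A small-signal version, tuned to the operating point, needs no angle measurement.
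\end{abstract}

\section{Introduction}

A grid with many dissimilar devices calls for stability conditions that each device can check alone. Yang et al.~\cite{source} gave such a condition. A lossless network has a passivity index $\lambda$, an eigenvalue of the Hessian of its energy function, and each bus must supply an index above $-\lambda$. The size of inertia and damping plays no role. Real networks have conductances, however, from both lines and reduced loads. The extensions of this theory to lossy networks, from \cite{journal} to the recent \cite{matrix}, replace the power flow Jacobian by its symmetric part and are stated as approximations.

The obstacle is well documented. Lossy swing equations have no general energy function \cite{nara,chiang}. No constant passivity transformation suits classical generators, constant-power loads and lossy lines together \cite{chevalier}. For two-axis generators, equilibrium-independent passivity of the electromagnetic subsystem requires a lossless network \cite{ishizaki}.

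One way around the obstacle is to assume a uniform $R/X$ ratio \cite{dvijotham,niehues} or overdamped machines \cite{dorfler}. Another is to use voltage and current as ports \cite{spanias,port}. This admits losses, but asks the devices for dissipativity at those ports. The approach closest in purpose to ours is that of Ortega et al.~\cite{ortega}, who assign an energy function by excitation control. Their multimachine result uses full state feedback and sufficiently small transfer conductances.

In this paper we treat the voltage characteristic of the buses as the unknown: \emph{which local voltage laws give every lossy network a finite passivity index?} The answer is that the phasors should move on rectangular hyperbolas rather than circles. For quasi-static reciprocal networks we prove the following.
\begin{itemize}
\item Under hyperbolic laws, with angles within $45^\circ$ of a common axis, the network has an exact storage function for arbitrary topology and $R/X$ ratios. The laws use no network parameters. A tight index condition follows (Theorem~\ref{th:local}). For flat laws and suitable nonlinear angle droop it is global in that sector (Theorem~\ref{th:global}).
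\item No other static local laws work for all networks with constant sources on a connected graph whose lines all lie on cycles. If the laws are not tangent to hyperbolic ones with a common axis, then for almost every admittance matrix no index is large enough (Theorem~\ref{th:converse}).
\item The laws can be realized by a local exciter or inverter controller. At a given nondegenerate operating point, their linearization can be realized by a $P,Q$ voltage droop with no angle signal (Section~\ref{sec:control}).
\end{itemize}
A 3-bus example that can be checked by hand illustrates the results.

\section{Preliminaries and Problem Formulation}

The buses $1,\dots,n$ and the lines form a simple graph $\mathcal G=(\mathcal V,\mathcal E)$. Bus $i$ has voltage $v_i=V_ie^{j\theta_i}$ in a frame rotating at nominal frequency. It injects the current $I_i$ and the powers $P_i-jQ_i=\bar v_iI_i$. A bar denotes conjugation, a star an equilibrium value, and a tilde the deviation from that value.

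\subsection{The Buses}

Each bus consists of angle dynamics and a static \emph{voltage law}:
\begin{equation}\label{eq:bus}
\dot x_i=f_i(x_i,P_i),\qquad V_i=\nu_i(\theta_i,P_i,Q_i).
\end{equation}
Here $x_i=(\xi_i,\theta_i)$, where $\xi_i$ collects any internal states. The maps $f_i$ and $\nu_i>0$ are $C^1$ on open sets. Constant voltage and $Q$--$V$ droop are examples of voltage laws.

\subsection{The Network}

\begin{assumption}\label{as:net}
The network is quasi-static and reciprocal:
\begin{equation}\label{eq:net}
I=Yv+I^0,\qquad Y=G+jB=Y^T,
\end{equation}
where $I^0$ is constant and $Y_{ik}=0$ for distinct nonadjacent buses.
\end{assumption}

This is assumed throughout. Impedance loads are absorbed in $Y$, and $I^0$ represents infinite buses or current sources. Phase shifters are excluded. The network of \cite{source} is the case $G=0$, $I^0=0$.

\subsection{The Interconnection}

An operating point is \emph{regular} if, after $P$ and $Q$ are substituted from \eqref{eq:net}, the Jacobian of $V-\nu$ with respect to $V$ is nonsingular. Near such a point $V$ and $P$ are $C^1$ functions of $\theta$, and \eqref{eq:bus}--\eqref{eq:net} is an ordinary differential equation. We write $J=\partial P/\partial\theta$ for the resulting Jacobian at the operating point.

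The PI-controlled generator of \cite{source} has the angle dynamics
\begin{equation}\label{eq:swing}
M_i\ddot\theta_i+D_i\dot\theta_i+K_i\tilde\theta_i=-\tilde P_i,
\end{equation}
and its index grows with $K_i$. Any passivity index theorem that covers this device therefore implies the following property.

\begin{definition}\label{de:finite}
The network has \emph{finite shortage} at a regular operating point if there is a $\sigma\in\mathbb R$ such that
\[
\det(p^2M+pD+J+K)\ne0\qquad\text{for }\re p>0
\]
and all diagonal $M,D,K$ with $M_i>0$, $D_i>0$ and $K_i>\sigma$.
\end{definition}

The definition mentions no storage function. When it fails, there are unstable systems with arbitrarily large indices.

\section{Stability Condition Induced by Hyperbolic Voltage Laws}\label{sec:suff}

For an \emph{axis} $\phi\in\mathbb R$, put $\vartheta_i=\theta_i-\phi$ and
\begin{equation}\label{eq:rR}
r_i=V_i\sqrt{|\cos2\vartheta_i|},\qquad R_i=Q_i\cos2\vartheta_i-P_i\sin2\vartheta_i .
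\end{equation}

\begin{definition}
A voltage law is \emph{hyperbolic with axis $\phi$} if $\cos2\vartheta_i>0$ on its domain and it has the form
\begin{equation}\label{eq:law}
r_i=\rho_i(R_i)
\end{equation}
with $\rho_i>0$ of class $C^1$. It is \emph{flat} if $\rho_i$ is constant.
\end{definition}

On the axis, \eqref{eq:law} is the ordinary droop curve $V_i=\rho_i(Q_i)$. Rotating all voltages and currents leaves $Y$ unchanged, so outside Section~\ref{sec:nec} we take $\phi=0$.

\subsection{Passivity Index of a Lossy Network}

\begin{lemma}\label{le:pot}
Let $U=\im(\frac12v^TYv+v^TI^0)$. Wherever all $\cos2\theta_i\neq0$,
\begin{equation}\label{eq:dU}
dU=\sum_i\Big(\frac{P_i\,d\theta_i}{\cos2\theta_i}-R_i\,d\ln r_i\Big).
\end{equation}
If moreover \eqref{eq:law} holds at every bus, then near a regular operating point
\[
W=U+\sum_i\int_{R_i^*}^{R_i}\frac{t\rho_i'(t)}{\rho_i(t)}\,dt
\quad\text{satisfies}\quad
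dW=\sum_i\frac{P_i\,d\theta_i}{\cos2\theta_i}.
\]
In particular $H=JC$ is symmetric, where $C=\diag(\cos2\theta_i^*)$.
\end{lemma}

\begin{proof}
Since $Y=Y^T$,
\[
dU=\sum_i\im(I_i\,dv_i)=\sum_i\im\big(v_iI_i\,(d\ln V_i+j\,d\theta_i)\big).
\]
The product $v_iI_i=e^{2j\theta_i}(P_i-jQ_i)$ has imaginary part $-R_i$ and real part $P_i\cos2\theta_i+Q_i\sin2\theta_i$. Substitute $d\ln V_i=d\ln r_i+\tan2\theta_i\,d\theta_i$. The coefficient of $d\theta_i$ becomes
\[
P_i\cos2\theta_i+Q_i\sin2\theta_i-R_i\tan2\theta_i=P_i/\cos2\theta_i .
\]
This proves \eqref{eq:dU}, and the integrals in $W$ cancel its last term. Equality of mixed partial derivatives gives $J_{ik}/C_i=J_{ki}/C_k$.
\end{proof}

\begin{remark}
Potentials of reciprocal networks are classical \cite{brayton}, and so are saddle functions of the type of $U$ for complex conductivities \cite{cherkaev}. Complex line integrals have also been used to derive power system energy functions \cite{moon}. The point of Lemma~\ref{le:pot} is that, along the hyperbola $r_i=\text{const}$, the reactive power drops out of $dU$.
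\end{remark}

For the rest of this section let $|\theta_i|<\pi/4$. Define the hyperbolic angle $\psi_i\in\mathbb R$ by $\tanh\psi_i=\tan\theta_i$. Then $d\psi_i=d\theta_i/\cos2\theta_i$ and
\begin{equation}\label{eq:grad}
v_i=r_i(\cosh\psi_i+j\sinh\psi_i),\qquad P=\nabla_\psi W,\qquad H=\nabla_\psi^2W(\psi^*).
\end{equation}
We call $\lambda=\lambda_{\min}(H)$ the \emph{passivity index} of the network. For flat laws it can be bounded from neighborhood data.

\begin{lemma}\label{le:flat}
Let the laws be flat and $I^0=0$. Then
\begin{align}
W&=\tfrac12\sum_{i,k}r_ir_k\big[B_{ik}\cosh(\psi_i-\psi_k)+G_{ik}\sinh(\psi_i+\psi_k)\big],\label{eq:W}\\
P_i&=\sum_kr_ir_k\big[B_{ik}\sinh(\psi_i-\psi_k)+G_{ik}\cosh(\psi_i+\psi_k)\big].\label{eq:P}
\end{align}
If $B_{ik}\cos(\theta_i^*+\theta_k^*)\ge G_{ik}\sin(\theta_i^*+\theta_k^*)$ on every line, then
\[
H\succeq\diag(\lambda_i),\qquad \lambda_i=2\sum_kG_{ik}V_i^*V_k^*\sin(\theta_i^*+\theta_k^*).
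\]
\end{lemma}

\begin{proof}
By \eqref{eq:grad},
\[
V_iV_ke^{j(\theta_i+\theta_k)}=v_iv_k=r_ir_k\big[\cosh(\psi_i-\psi_k)+j\sinh(\psi_i+\psi_k)\big].
\]
This gives \eqref{eq:W}, and differentiation gives \eqref{eq:P}. Differentiating again shows that the row sums of $H$ are $\lambda_i$ and that, for $i\ne k$,
\[
H_{ik}=-V_i^*V_k^*\big[B_{ik}\cos(\theta_i^*+\theta_k^*)-G_{ik}\sin(\theta_i^*+\theta_k^*)\big]\le0 .
\]
So $H-\diag(\lambda_i)$ is a Laplacian with nonnegative weights.
\end{proof}

\begin{remark}
Conductances can even supply passivity. In the setting of \eqref{eq:W}, suppose $G_{ii}>0$ and $G_{ik},B_{ik}\ge0$ for $i\neq k$, a common sign pattern after load buses are eliminated. If $0<\theta_i^*<\pi/4$, then every term of \eqref{eq:W} is convex near $\psi^*$, and the diagonal terms have positive second derivatives. Hence $\lambda>0$.
\end{remark}

\subsection{Index Condition for Asymptotic Stability}

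\noindent\textbf{Condition H.} There are a $C^1$ function $g_i(\psi_i)$ with $g_i(\psi_i^*)=0$ and a $C^1$ storage function $S_i(x_i)\ge0$ such that the following hold near $(x_i^*,P_i^*)$.
\begin{enumerate}
\item[(a)] $S_i+\tilde\psi_i^2$ vanishes exactly at $x_i^*$.
\item[(b)] $\dot S_i\le-(\tilde P_i+g_i)\dot\psi_i$, with strict inequality if $\dot\psi_i\ne0$.
\item[(c)] Every bounded motion on $t\in\mathbb R$ with constant $\psi_i$ and $P_i$ satisfies $\tilde\psi_i(\tilde P_i+g_i)\le0$. It is the rest point $x_i^*$ if $\tilde\psi_i=\tilde P_i=0$.
\end{enumerate}
The \emph{index} of the bus is $\sigma_i=g_i'(\psi_i^*)$, and $\Sigma=\diag(\sigma_i)$. The condition holds \emph{globally} if (a)--(c) hold for all $(\xi_i,\psi_i,P_i)$ and $S_i+\tilde\psi_i^2$ is radially unbounded in $(\xi_i,\psi_i)$.

For linear $g_i$, (b) is the active power half of the inequality in \cite{source}, with $\psi_i$ in place of $\theta_i$. Strictness and (c) play the roles of Conditions 2 and 3 of \cite{journal}, whose Lyapunov argument now applies without approximation.

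\begin{theorem}\label{th:local}
Let the voltage laws be hyperbolic with axis $0$. Let $x^*$ be a regular equilibrium with $|\theta_i^*|<\pi/4$ at which every bus satisfies Condition H. If $H+\Sigma\succ0$, and in particular if every $\sigma_i>-\lambda$, then $x^*$ is asymptotically stable. If $H+\Sigma$ has a negative eigenvalue, then some buses satisfying Condition H with the same indices make the operating point unstable.
\end{theorem}

\begin{proof}
Define
\[
\Phi(\psi)=W(\psi)-W(\psi^*)-P^{*T}\tilde\psi+\sum_i\int_{\psi_i^*}^{\psi_i}g_i,\qquad
\mathcal L=\Phi+\sum_iS_i,
\]
and let $F=\nabla\Phi=\tilde P+g$. The Hessian of $\Phi$ at $\psi^*$ is $H+\Sigma\succ0$. Hence $\Phi>0$ and $\tilde\psi^TF>0$ for small $\tilde\psi\ne0$, and $\mathcal L$ is locally positive definite by (a). By (b), $\dot{\mathcal L}\le0$, with equality only if $\dot\psi=0$.

Consider a complete trajectory in a small sublevel set along which $\dot{\mathcal L}=0$. Then $\psi$ is constant, and therefore so is $P$. By (c), $\tilde\psi_iF_i\le0$ for all $i$, which forces $\tilde\psi=0$. Thus $\tilde P=0$ and $x=x^*$. LaSalle's principle gives the first claim.

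For the second, take $\dot\psi_i=-\tilde P_i-\sigma_i\tilde\psi_i$, which satisfies Condition H with $S_i=0$. The linearized system matrix is $-(H+\Sigma)$.
\end{proof}

Under the hypotheses of Lemma~\ref{le:flat}, the test $\sigma_i>-\lambda_i$ suffices, so no eigenvalue has to be computed centrally.

\subsection{Stability in the Whole Sector}

Write $\Delta_i=\sinh2\psi_i-\sinh2\psi_i^*=\tan2\theta_i-\tan2\theta_i^*$.

\begin{theorem}\label{th:global}
Let the laws be flat on $|\theta_i|<\pi/4$, and let Condition H hold globally at every bus for the equilibrium $x^*$. Assume one of the following.
\begin{enumerate}
\item[(i)] $I^0=0$, $B_{ik}\ge0$ for $i\ne k$, and $g_i=\kappa_i\Delta_i$ with
\begin{equation}\label{eq:gain}
\kappa_i>\sum_k|G_{ik}|\,r_ir_k\,e^{|\psi_i^*-\psi_k^*|}.
\end{equation}
\item[(ii)] $H+\Sigma\succ0$ and $g_i=\sigma_i\tilde\psi_i+\kappa\Delta_i^3$ with $\kappa\ge\kappa_0$. Here $\kappa_0$ is a finite constant, given in the proof, that depends only on the network, the operating point and $\Sigma$.
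\end{enumerate}
Then $x^*$ is stable, and every trajectory that starts with all $|\theta_i|<\pi/4$ stays in that sector and converges to $x^*$.
\end{theorem}

\begin{proof}
We show that $\Phi$ is radially unbounded and that, for each $\tilde\psi\ne0$, some $i$ has $\tilde\psi_iF_i>0$. Then $\psi^*$ is the only critical point of $\Phi$, and so its strict global minimum. Hence $\mathcal L$ is positive definite and radially unbounded, and the preceding proof applies on every sublevel set.

(i) The $B$ terms of \eqref{eq:W} are bounded below. Since $|\sinh(\psi_i+\psi_k)|\le\frac12(\cosh2\psi_i+\cosh2\psi_k)$,
\[
\Phi\ge\tfrac12\sum_i\Big(\kappa_i-\sum_k|G_{ik}|r_ir_k\Big)\cosh2\psi_i+\text{(an affine function)} .
\]
So $\Phi$ is radially unbounded. Next choose $i$ with $|\tilde\psi_i|$ maximal. By \eqref{eq:P}, each $B$ term of $\tilde P_i$ is zero or has the sign of $\tilde\psi_i$. Also $\tilde\psi_i+\tilde\psi_k$ lies between $0$ and $2\tilde\psi_i$, so
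\[
\big|\cosh(\psi_i+\psi_k)-\cosh(\psi_i^*+\psi_k^*)\big|
\le\Big|\int_0^{2\tilde\psi_i}\cosh(\psi_i^*+\psi_k^*+t)\,dt\Big|
\le e^{|\psi_i^*-\psi_k^*|}|\Delta_i| .
\]
The last step uses $\cosh(a+b)\le e^{|b|}\cosh a$. By \eqref{eq:gain}, $g_i$ dominates the $G$ terms, and $\tilde\psi_iF_i>0$.

(ii) Write $\tilde\psi^TF=E_1+\kappa E_2$, where $E_2=\sum_i\tilde\psi_i\Delta_i^3>0$ for $\tilde\psi\ne0$. We have $E_1>0$ for small $\tilde\psi\neq0$. As $m=\|\tilde\psi\|_\infty\to\infty$, we have $E_1=O(me^{2m})$, while $E_2$ is at least a positive multiple of $me^{6m}$. Therefore
\[
\kappa_0=1+\sup_{\tilde\psi\ne0}\max(0,-E_1/E_2)
\]
is finite. For $\kappa\ge\kappa_0$ we get $\tilde\psi^TF\ge E_2$. Integrating along rays from $\psi^*$ shows that $\Phi$ is radially unbounded.
\end{proof}

\begin{remark}
The bound \eqref{eq:gain} is local and contains no susceptance. By (ii), convergence from the whole sector needs no larger index than Theorem~\ref{th:local} does. The cost is in voltage: $V_i/r_i$ is $1.03$ at $10^\circ$ from the axis, $1.14$ at $20^\circ$, and unbounded near $45^\circ$. The theorem ignores voltage and actuator limits.
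\end{remark}

\section{Necessity of Hyperbolic Voltage Laws}\label{sec:nec}

We now allow arbitrary laws $\nu_i$. Fix values $(V_i^*,\theta_i^*,P_i^*,Q_i^*)$ that satisfy them. For any symmetric $Y$ on $\mathcal G$, the choice $I^0=I^*-Yv^*$ makes these values an operating point. ``Almost every $Y$'' refers to Lebesgue measure on the line and diagonal entries.

\begin{theorem}\label{th:converse}
Let $\mathcal G$ be connected, with $n\ge3$ and every line on a cycle, and let $I^0=I^*-Yv^*$.
\begin{enumerate}
\item[(i)] Suppose there is one axis $\phi$ such that every $\nu_i$ agrees to first order, at its operating point, with a hyperbolic law with axis $\phi$. Then the shortage is finite for every $Y$ at which the operating point is regular.
\item[(ii)] Otherwise, for almost every $Y$ the operating point is regular and the shortage is not finite.
\end{enumerate}
If each $\nu_i$ depends on $\theta_i$ only, the same dichotomy holds with $v^*$ fixed and $I^0=0$.
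\end{theorem}

The proof first turns finite shortage into an algebraic identity. The inequality below has the form of the Rayleigh inequality for stable polynomials \cite{branden}. We prove it directly.

\begin{lemma}\label{le:flutter}
Suppose the shortage is finite, $T$ is real and diagonal, and $N=(J+T)^{-1}$ exists. Then for distinct $i,k,l$,
\begin{equation}\label{eq:cycle}
N_{ik}N_{ki}\ge0,\qquad N_{ik}N_{kl}N_{li}=N_{ki}N_{lk}N_{il}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose $N_{ik}N_{ki}<0$. After a small change of $T$, the principal submatrix of $J+T$ outside $\{i,k\}$ is invertible. Its Schur complement $Z$ is the inverse of the $\{i,k\}$ block of $N$, so $Z_{ik}Z_{ki}<0$. Change $T_i$ and $T_k$ so that $Z$ has zero diagonal.

Let $M$ be diagonal, with entries $1$ at $i,k$ and $\varepsilon$ elsewhere. For $\varepsilon=0$, the polynomial $\det(J+T-\mu M)$ is a nonzero multiple of $\mu^2-Z_{ik}Z_{ki}$ and has a nonreal root. By Rouch\'e's theorem it still has a nonreal root $\mu$ for some $\varepsilon>0$. Given $\sigma$, take $K=T+\Omega M$ with $\Omega$ so large that all $K_i>\sigma$. Then $\det(p^2M+J+K)=0$ when $p^2=-\mu-\Omega$. This number is nonreal, so one of its square roots has $\re p>0$. A root with $\re p>0$ persists for small $D\succ0$, contradicting Definition~\ref{de:finite}.

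Now add $t$ to $T_l$. By the Sherman--Morrison formula, $N_{ik}N_{ki}$ becomes
\[
(N_{ik}-\tau N_{il}N_{lk})(N_{ki}-\tau N_{kl}N_{li}),\qquad\tau=t/(1+tN_{ll}).
\]
Here $\tau$ omits at most one real value, so this polynomial in $\tau$ is nonnegative. Its discriminant is $(N_{ik}N_{kl}N_{li}-N_{ki}N_{lk}N_{il})^2$, which must therefore vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
(i) Regularity and $J$ depend only on the first derivatives of the laws. By Lemma~\ref{le:pot}, $H=JC$ is symmetric, with $C=\diag(\cos2\vartheta_i^*)\succ0$. For large $\sigma$, the three coefficients of
\begin{equation}\label{eq:pencil}
(p^2M+pD+J+K)C=p^2MC+pDC+(H+KC)
\end{equation}
are positive definite. Testing against a null vector shows that each root $p$ solves a scalar quadratic with positive coefficients. Hence $\re p<0$.

(ii) We drop the stars and proceed in four steps.

\emph{Step 1: linearization at one bus.} Put
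\[
z_i=\delta\ln V_i+j\,\delta\theta_i,\quad s_i=P_i-jQ_i,\quad
y_i=s_i+V_i^2Y_{ii},\quad u_i=\sum_{k\ne i}\bar v_iY_{ik}v_kz_k .
\]
Since $s_i$ is fixed, $y_i$ is a free complex parameter. Omit the bus index. Linearizing $s=\bar vI$ gives
\[
\delta s+2js\,\delta\theta=yz+u .
\]
The linearized voltage law has a unique expression
\begin{equation}\label{eq:lin}
\re\big(\alpha z+\beta(\delta s+2js\,\delta\theta)\big)=0,\qquad\re\alpha=1 .
\end{equation}
Explicitly, $\beta=-(\partial_P+j\partial_Q)\ln\nu$ and $\alpha=1+j\,\partial_\theta\ln\nu-2j\im(\beta s)$. Neither depends on $Y$. Let
\[
A=\alpha+\beta y,\qquad a=\re A,\qquad b=\im\beta .
\]
Then \eqref{eq:lin} reads $\re(Az+\beta u)=0$. If $a\ne0$, solving for $\delta\ln V$ yields
\begin{equation}\label{eq:port}
z=t\,\delta\theta-\frac{\re(\beta u)}a,\qquad
\delta P=q\,\delta\theta+\re(\ell u),
\end{equation}
where
\[
t=\frac{j\bar A}a,\qquad q=\re(yt-2js),\qquad
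\ell=1-\frac{\beta\re y}a=\frac{1-jb\bar y}a .
\]
Regularity is the nonvanishing of a polynomial in $(G,B)$, and it holds for diagonal $Y$ with all $a_i\ne0$. So almost every $Y$ is regular, and $J$ is rational in $(G,B)$.

Assume from now on that the set $\mathcal Y$ of matrices with finite shortage is not null. We must derive the hypothesis of (i). A nonzero polynomial vanishes only on a null set, so the equality in \eqref{eq:cycle} is an identity of rational functions of $(G,B,T)$.

\emph{Step 2: a weakly coupled cycle.} Fix any $y_1,\dots,y_n$ for which $a\neq0$ and $\ell\ne0$ at every bus, and set $T_i=1-q_i$. By \eqref{eq:port}, the equation $(J+T)\delta\theta=\eta$ becomes, at each bus,
\begin{equation}\label{eq:walk}
\delta\theta=\eta-\re(\ell u),\qquad z=t\eta-\mathcal Mu,\qquad
\mathcal Mu=t\re(\ell u)+\re(\beta u)/a .
\end{equation}
The real-linear map $\mathcal M$ is nonzero, because $\im t=1$ gives $\im\mathcal Mu=\re(\ell u)$.

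Take a line $ik$ and a cycle $i,k,l,\dots$ of length $m\ge3$ through it. Set $Y_{ik}=\varepsilon^{m-2}\zeta$ with $\zeta\in\mathbb C$. Let $Y_{kl}$ be a constant times $\varepsilon^{m-2}$, and let each of the other $m-2$ entries along the cycle be a constant times $\varepsilon$. Set all remaining off-diagonal entries to zero.

For small $\varepsilon$, iterating \eqref{eq:walk} expands each entry of $N$ as a convergent sum over walks. Between two of the buses $i,k,l$, the only walk of lowest order is the arc avoiding the third, and its order is $\varepsilon^{m-2}$. In particular
\begin{equation}\label{eq:Nik}
N_{ik}=-\varepsilon^{m-2}\re(\zeta\,\ell_i\bar v_iv_kt_k)+o(\varepsilon^{m-2}).
\end{equation}
The coefficient of $\varepsilon^{3(m-2)}$ in the identity \eqref{eq:cycle} gives
\[
\Gamma\re(\zeta\,\ell_i\bar v_iv_kt_k)=\Gamma'\re(\zeta\,\ell_k\bar v_kv_it_i)\qquad\text{for all }\zeta,
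\]
with $\Gamma,\Gamma'$ real and independent of $\zeta$. Here $\Gamma$ is the product of the leading coefficients of $N_{kl}$ and $N_{li}$. Along these two edge-disjoint arcs, multiplications by free complex constants alternate with nonzero real-linear maps. Choosing the constants one after another, we can make $\Gamma\ne0$.

It follows that $\ell_i\bar v_i/(t_iv_i)$ is a real multiple of $\ell_k\bar v_k/(t_kv_k)$. Equivalently, the nonzero numbers $\chi_i(y_i)$ and $\chi_k(y_k)$ have a real ratio, where
\[
\chi_i(y)=e^{-2j\theta_i}(1-jb_i\bar y)(\alpha_i+\beta_iy).
\]
The $y_i$ range independently over dense subsets of $\mathbb C$, and $\mathcal G$ is connected. Hence there is one $\phi$ such that $e^{2j\phi}\chi_i(y)$ is real for all $i$ and all $y\in\mathbb C$.

\emph{Step 3: the form of the law.} Omit the index again and put $c=e^{2j\vartheta}$. We know that $\bar c(1-jb\bar y)(\alpha+\beta y)$ is real for all $y$. At $y=0$ this gives $\alpha=\mu c$ with $\mu$ real. Since $\re\alpha=1$, we have $\mu\cos2\vartheta=1$. The linear part $\bar c\beta y-jb\mu\bar y$ must also be real for all $y$, so $\beta=jb\mu c$. Now $R=\re(jcs)$, and therefore
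\[
\re(\mu cz)=\delta\ln V-\tan2\vartheta\,\delta\theta=\delta\ln r,\qquad
\re\big(jc(\delta s+2js\,\delta\theta)\big)=\delta R .
\]
Thus \eqref{eq:lin} reads $\delta\ln r+b\mu\,\delta R=0$. This is the linearization of a relation \eqref{eq:law}.

\emph{Step 4: the sector.} Lemma~\ref{le:pot} holds for either sign of $C_i=\cos2\vartheta_i$. It shows that $C^{-1}N=((J+T)C)^{-1}$ is symmetric, so $N_{ik}N_{ki}=N_{ik}^2C_k/C_i$. For a line $ik$, \eqref{eq:Nik} shows that the rational function $N_{ik}$ is not identically zero. It is then nonzero at some $(Y,T)$ with $Y\in\mathcal Y$, and Lemma~\ref{le:flutter} gives $C_iC_k>0$. So all $C_i$ have one sign. If it is negative, replace $\phi$ by $\phi+\pi/2$, which preserves $r_i$ and negates $C_i$ and $R_i$. The hypothesis of (i) now holds, and (ii) is proved.

Finally, if the laws depend on $\theta_i$ only, then changing $I^0$ at fixed $v^*$ changes only the diagonal of $J$. This does not affect whether the shortage is finite.
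\end{proof}

\begin{corollary}\label{co:class}
Let $\mathcal G$ be as in Theorem~\ref{th:converse}. The laws $\nu_i$ give finite shortage at every regular operating point of every network $(Y,I^0)$ on $\mathcal G$ if and only if they are locally hyperbolic with one common axis.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{th:converse}(i). For necessity, every combination of bus operating points is realized by some $I^0$. Steps 3 and 4 then give an axis with $e^{2j(\theta_i-\phi)}=\alpha_i/|\alpha_i|$. So the operating point of any single bus determines $\phi$ modulo $\pi$. Varying one bus at a time shows that $\phi$ is constant modulo $\pi$. By Step 3, the differential of $\nu_i\sqrt{\cos2\vartheta_i}$ is everywhere a multiple of $dR_i$. Since $(\theta_i,P_i,R_i)$ are local coordinates, this function depends locally on $R_i$ alone.
\end{proof}

\begin{remark}
Constant voltage has $\alpha_i=1$, so it falls under (ii) unless all angles agree modulo $\pi$. Passive inductive networks with shunts and with $R/X$ below any given bound contain an open set of matrices $Y$. Small losses therefore do not escape the conclusion. Corollary~\ref{co:class} also shows that the $90^\circ$ width of the sector, taken modulo $\pi$, is forced.
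\end{remark}

\section{Realization via Control}\label{sec:control}

We return to $\phi=0$ and $|\theta_i|<\pi/4$. The first two designs use the local angle, which the controllers of \cite{source} already use through integral action or angle droop. Linear feedback from angle to voltage appears as a cross-loop term in \cite{matrix}, where it is assessed approximately.

\subsection{Flux-Decay Generators}

Consider the generator model of \cite{source}, with internal voltage $V_i\angle\theta_i$ and $M_i,D_i,T_{di}'>0$:
\[
\dot\theta_i=\omega_i,\qquad M_i\dot\omega_i=-D_i\omega_i-P_i+P_i^g,\qquad
T_{di}'\dot V_i=-V_i-(x_{di}-x_{di}')\frac{Q_i}{V_i}+E_{fi}.
\]

\begin{proposition}\label{pr:sg}
Let $g_i$ be $C^1$ on $\mathbb R$ with $g_i(\psi_i^*)=0$, and let $K_E>0$ and $\epsilon\in\{0,1\}$. Set
\begin{align*}
E_{fi}&=V_i+(x_{di}-x_{di}')\frac{Q_i}{V_i}
+T_{di}'\Big[V_i\omega_i\tan2\theta_i-K_E\Big(V_i-\frac{r_i^*}{\sqrt{\cos2\theta_i}}\Big)\Big],\\
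P_i^g&=P_i^*-g_i(\psi_i)-\epsilon M_i\omega_i^2\tan2\theta_i .
\end{align*}
Then $\dot r_i=-K_E\tilde r_i$ for all inputs. On the invariant set $r_i=r_i^*$ the bus obeys a flat hyperbolic law and satisfies Condition H, globally if $\epsilon=1$.
\end{proposition}

\begin{proof}
The first claim follows from $\dot r_i=\sqrt{\cos2\theta_i}\,(\dot V_i-V_i\omega_i\tan2\theta_i)$. For $S_i=M_i\omega_i^2/(2\cos2\theta_i)$, which satisfies (a), we find
\[
\dot S_i=-(\tilde P_i+g_i)\dot\psi_i-\big(D_i-(1-\epsilon)M_i\omega_i\tan2\theta_i\big)\frac{\omega_i^2}{\cos2\theta_i}.
\]
This gives (b) near the equilibrium, and everywhere if $\epsilon=1$. A constant angle forces $\omega_i=0$ and $\tilde P_i+g_i=0$, which gives (c). Radial unboundedness follows from $S_i\ge M_i\omega_i^2/2$.
\end{proof}

With $\epsilon=0$ and $g_i=K_i\tilde\theta_i$ the angle dynamics are exactly \eqref{eq:swing}, and the index is $K_i\cos2\theta_i^*$. Only the exciter has changed. Theorems~\ref{th:local} and~\ref{th:global} apply on the set $r=r^*$. Local asymptotic stability extends off this set, because a $C^1$ cascade of locally asymptotically stable systems is locally asymptotically stable \cite{vidyasagar}.

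\subsection{Angle-Droop Inverters}

\begin{proposition}
Let $g_i$ be as in Proposition~\ref{pr:sg} and $\tau_i>0$. The dynamics $\tau_i\dot\theta_i=-\tilde P_i-g_i(\psi_i)$ satisfy Condition H globally.
\end{proposition}

\begin{proof}
Take $S_i=0$. Then $-(\tilde P_i+g_i)\dot\psi_i=\tau_i\cos2\theta_i\,\dot\psi_i^2$, and $\tilde P_i+g_i=0$ when the angle is constant.
\end{proof}

Such an inverter obeys a flat law if its voltage reference is $r_i^*/\sqrt{\cos2\theta_i}$.

\subsection{Voltage Droop without an Angle Signal}

A hyperbolic law depends on $\theta_i$. At one operating point, however, the slope of $\rho_i$ can be chosen to cancel this dependence to first order.

\begin{proposition}\label{pr:droop}
Let $I^0=0$ and $h_i=\tan2\theta_i^*$, and assume $P_i^*+h_iQ_i^*\neq0$ at every bus. Use the laws
\begin{equation}\label{eq:droop}
V_i=V_i^*\big[1-b_i(\tilde Q_i-h_i\tilde P_i)\big],\qquad
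b_i=\frac{-h_i}{2(P_i^*+h_iQ_i^*)},
\end{equation}
and suppose the operating point is regular. Then $H=JC$ is symmetric. For any $M_i,D_i>0$, the equilibrium of $M_i\ddot\theta_i+D_i\dot\theta_i=-\tilde P_i$ is locally exponentially stable modulo a common rotation if and only if $H\succeq0$ and $\operatorname{rank}H=n-1$.
\end{proposition}

\begin{proof}
From \eqref{eq:rR},
\[
\delta\ln r_i=\delta\ln V_i-h_i\delta\theta_i,\qquad
\delta R_i/C_i=\delta Q_i-h_i\delta P_i-2(P_i^*+h_iQ_i^*)\delta\theta_i .
\]
In the relation $\delta\ln r_i+b_i\,\delta R_i/C_i=0$ the $\delta\theta_i$ terms cancel, leaving the linearization of \eqref{eq:droop}. So $H$ is symmetric by Lemma~\ref{le:pot}. Rotational symmetry gives $J\mathbf 1=0$.

Consider \eqref{eq:pencil} with $K=0$. If $H\not\succeq0$, the least eigenvalue of \eqref{eq:pencil} is negative at $p=0$ and positive for large real $p$, so there is a positive root. If $H\succeq0$, testing against a null vector shows that every nonzero root has $\re p<0$. The root $p=0$ has multiplicity $\dim\ker H$, since $DC$ is positive definite on $\ker H$. Factoring out the rotation removes exactly one zero root.
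\end{proof}

\begin{remark}
The gains in \eqref{eq:droop} use only the dispatch values of the bus itself. Suppose all buses export power, with $P_i^*+h_iQ_i^*>0$, and the axis leads all phasors. Then $b_i>0$, so \eqref{eq:droop} is a reactive droop of the usual sign.
\end{remark}

\section{Case Study}

Take a triangle with no shunts, $I^0=0$, $V_i^*=1$ and $\theta^*=(10^\circ,0,-10^\circ)$. Let
\[
B_{12}=B_{23}=\frac8{\cos10^\circ},\quad B_{13}=\frac8{\cos20^\circ},\quad
G_{12}=G_{23}=-4,\quad G_{13}=0,
\]
and put $\gamma=4\sin10^\circ\approx0.695$.

\subsection{Constant Voltage}

Here
\[
J=\begin{bmatrix}16+\gamma&-8-\gamma&-8\\-8+\gamma&16&-8-\gamma\\-8&-8+\gamma&16-\gamma\end{bmatrix},
\]
with eigenvalues $0$ and $24\pm j\gamma$. Three identical machines \eqref{eq:swing} with $K>0$ are therefore unstable whenever $D^2(K+24)<M\gamma^2$. No gain $K$ works for all inertia and damping, although a test on the symmetric part of $J$ would accept every $K>\gamma$.

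\subsection{Flat Hyperbolic Laws}

At the same operating point, Lemma~\ref{le:flat} applies with $(\lambda_i)\approx(1.347,\,0,\,-1.347)$. The matrix $H-\diag(\lambda_i)$ is the Laplacian with weights $8+\gamma$, $8-\gamma$ and $8/\cos20^\circ$ on the lines $12$, $23$ and $13$. The characteristic polynomial of $H$ is approximately $\mu^3-49.03\mu^2+595.5\mu+29.03$, so $\lambda\approx-0.049$.

By Theorem~\ref{th:local}, any gains $K_i\ge0.06$ give asymptotic stability for all $M_i,D_i>0$. The global bound \eqref{eq:gain} is more demanding and is met by $(\kappa_i)=(8.4,\,17.3,\,8.4)$.

\section{Concluding Remarks}

Whether a lossy network has a passivity index depends on the voltage laws of its buses. For quasi-static reciprocal networks, hyperbolic laws restore an exact storage function within a $90^\circ$ sector, and with it a tight distributed stability condition. On connected graphs whose lines all lie on cycles, they are the only static local laws that give finite shortage for all admittances and constant sources.

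The classification does not cover dynamic voltage controllers or laws tailored to one known admittance matrix. The stability results do not cover line dynamics, constant-power loads or lags in the voltage law. How much damping is needed to tolerate these effects remains to be quantified.

\end{document}
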